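# THE FAILURE OF ORNSTEIN'S THEOREM FOR MARKOVIAN DECISION PROCESSES WITH INCOMPLETE STATE OBSERVATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sawaragi and Yoshikawa [9] reduced a Markovian decision process with countably many unobserved states to a completely observed process whose state is the posterior distribution. A good policy for the reduced process is a Bayes rule for all priors at once. In the discounted case with finitely many actions they obtained such a policy which looks only at the current posterior. Their reduction also covers the positive bounded case, which includes maximizing the probability of reaching a goal. We ask whether in that case one rule, depending only on the current posterior, can be nearly optimal for all priors.

With complete observation and countably many states, Ornstein [8] proved that uniformly nearly optimal stationary policies exist. For Borel state spaces the conclusion holds outside a null set of any given measure (Blackwell [1], Frid [5]); see [4] for a survey. It can fail on uncountable state spaces (Ornstein [8], Blackwell and Ramakrishnan [2]), and in the presence of an opponent (Nowak and Raghavan [7], Kiefer et al. [6]). These examples do not decide our question. The reduced process is very regular: all its value functions are convex and Lipschitz, with a common constant, on a separable space.

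We show that the answer is nevertheless negative. There is a model with countably many states, two actions and two signals in which every stationary policy reaches the goal with arbitrarily small probability from some prior of value one (Theorem 1). This remains true if the policy is randomized, is non-measurable, or recalls any fixed number of past posteriors and actions.

We then determine what restores the conclusion in positive bounded models with countably many states and signals. Stationary policies are enough on any prescribed $\sigma$-compact set of priors, and hence under any moment condition, however weak (Theorem 2). If the action set is finite, the posterior together with the time is enough for all priors (Theorem 3). This last result needs countability. On a compact state space with two actions and continuous data, Markov policies can fail even under complete observation (Theorem 4). Sufficient conditions for the uniform adequacy of Markov policies in Borel models were given by Schäl and Sudderth [10].

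Two devices come from [8]: building on positions where a policy is nearly at its worst, and fixing a policy on successively larger sets. The pile in Section 3 resembles the stack of a recursive decision process [3].

**2. Definitions and notation.** The notation is that of [9]. The set of states $S$ and the set of signals $M$ are countable, and the states are numbered $1,2,\dots$. The set of actions $A$ is a Borel set. Action $a$ in state $i$ earns $r^s(i,a)$ and leads to a state $j$ drawn from $q^s(\cdot\mid i,a)$, after which a signal is drawn from $q^m(\cdot\mid j)$. The controller knows the prior $\varphi_0\in\Phi=P(S)$, the past actions and the signals. The space $\Phi$ carries the $\ell^1$ distance.

The expected total reward of a policy $\omega$ is $J(\omega)(\varphi_0)$, and $V=\sup_\omega J(\omega)$. We always assume the *positive bounded case*: $r^s$ is non-negative, bounded and Borel, and $V\le R$ for a constant $R>0$.

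Let $\varphi_n$ be the posterior distribution of the state $s_n$. An *I-policy* chooses $a_n$ according to a conditional probability given $(\varphi_0,a_0,\dots,\varphi_n)$. We use Theorems 1–4 of [9] in the following form. Every policy has the same return as some I-policy. The return of an I-policy is its return in the completely observed process on $\Phi$ with reward $r(\varphi,a)=\sum_i\varphi(i)r^s(i,a)$ and the Borel law of motion $q^\varphi$ given by Bayes' formula. Each $q^\varphi(\cdot\mid\varphi,a)$ has countable support.

An I-policy is *Markov* if $a_n=f_n(\varphi_n)$, and *stationary* if $a_n=f(\varphi_n)$, with Borel maps $f_n$, $f$. It has *recall $k$* if, for $n\ge k$, the distribution of $a_n$ is a function of
$$(\varphi_{n-k},a_{n-k},\dots,a_{n-1},\varphi_n)$$
and this function does not depend on $n$. Thus randomized stationary policies have recall $0$.

For a bounded Borel function $v$ on $\Phi$ put
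$$P_av(\varphi)=\int v\,dq^\varphi(\cdot\mid\varphi,a),\qquad L_av=r(\cdot,a)+P_av .$$
For a non-empty finite set $B\subset A$ put $V_0^B=0$ and $V_{n+1}^B=\max_{a\in B}L_aV_n^B$.

LEMMA 1.

(a) *$V$ and all the $V_n^B$ are convex and $R$-Lipschitz.*

(b) *$V=\sup_aL_aV=\sup_{n,B}V_n^B$.*

(c) *For every finite $F\subset S$ and $\eta>0$ there are $n$ and $B$ such that*
$$V(\varphi)-V_n^B(\varphi)\le\eta+R\,\varphi(S\setminus F)\quad\text{for all }\varphi\in\Phi .$$
*The inequality persists when $n$ and $B$ are enlarged.*

(d) *For all finite $F\subset S$ and $B\subset A$, every integer $T\ge0$ and every $\eta>0$, there is a finite $F'\subset S$ with the following property. Under any policy, the probability that for some $n\le T$ we have $a_0,\dots,a_{n-1}\in B$ and $s_n\notin F'$ is at most $\eta+\varphi_0(S\setminus F)$.*

PROOF. Freezing the argument $\varphi_0$ of a policy gives a policy whose return has the form $\sum_i\varphi(i)\alpha(i)$ with $0\le\alpha\le R$. Hence $V$ is a supremum of such functions. So is $V_n^B$, which is the best $n$-stage return with actions in $B$. This proves (a).

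The functions $V_n^B$ increase with $n$ and $B$. Their supremum $V'\le V$ is non-negative and continuous. Since $q^\varphi$ has countable support, $L_aV'=\sup_{n,B}L_aV_n^B\le V'$ for every $a$. By induction on the horizon, no I-policy returns more than $V'$. Thus $V'=V$. Since also $V_{n+1}^B\le\sup_aL_aV$, we get (b).

In (c) we may suppose $F$ non-empty. By Dini's theorem there are $n,B$ with $V-V_n^B\le\eta$ on the compact set $P(F)$. Write $\varphi=(1-t)\psi+t\psi'$ with $t=\varphi(S\setminus F)$, $\psi\in P(F)$ and $\psi'\in\Phi$. Then $V(\varphi)\le(1-t)V(\psi)+tR$ and $V_n^B(\varphi)\ge(1-t)V_n^B(\psi)$.

Part (d) follows by induction on $T$, because finitely many distributions $q^s(\cdot\mid i,a)$ are all nearly carried by one finite set. □

By (c), an I-policy which uses the prior to select $n$ and $B$, and then plays optimally for $V_n^B$, can be made $\varepsilon$-optimal for all priors. The question is therefore only what such a policy has to remember.

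**3. A model with two actions and two signals.** The unobserved state will be a pile of boxes containing tokens. A move replaces the top box by finitely many new ones, and the goal is to remove the whole pile.

Let $\mathbb N=\{1,2,\dots\}$, and let $\mathcal L$ be the set of non-negative summable sequences on $\mathbb N$. For $\lambda\in\mathcal L$, a *$\lambda$-set* is a random subset of $\mathbb N$ which contains each $x$ independently with probability $1-e^{-\lambda(x)}$. It is almost surely finite.

A *move* is a finite word $u=(\nu_1,\dots,\nu_m)$, possibly empty, whose letters are finitely supported rational elements of $\mathcal L$. The set $U$ of moves is countable, and we enumerate it as $u^0,u^1,\dots$. Fix a bijection between $\mathbb N$ and the disjoint union of $U$ and $U\times\mathbb N\times\mathbb N$. The integer corresponding to $u$ is written $[u]$ and called a *guard*. The integer corresponding to $(u,i,x)$ is written $[u,i,x]$ and called a *courier*.

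The set $S$ consists of a point $\partial$ and all $(z_1,\dots,z_h;n)$, where $h\ge0$, each $z_i$ is a finite subset of $\mathbb N$, and the *counter* $n$ is an integer with $n\ge-h$. This set is countable. The signal is $1$ in state $\partial$ and $0$ in all other states. The reward is $1$ in the states with $h=0$ and is $0$ elsewhere. From those states, and from $\partial$, the next state is $\partial$. So $V\le1$, and the return is the probability of emptying the pile.

The actions are $0$ and $1$. For $h\ge1$ they act as follows.

- Action $0$ increases the counter by one.
- If $n<0$, action $1$ leads to $\partial$.
- If $n\ge0$, action $1$ *makes the move* $u=u^n=(\nu_1,\dots,\nu_m)$. If $z_h$ contains a guard $[u']$ with $u'\ne u$, the next state is $\partial$. Otherwise it is $(z_1,\dots,z_{h-1},z_1',\dots,z_m';-h')$, where $h'=h-1+m$ and
$$z_i'=Z_i\cup\{x:[u,i,x]\in z_h\}.$$
Here $Z_1,\dots,Z_m$ are independent and $Z_i$ is a $\nu_i$-set.

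The negative values of the counter impose a pause after each move. The pause serves only to defeat policies with recall.

From now on a *word* is a finite word over $\mathcal L$, and juxtaposition denotes concatenation. For $\Lambda=(\lambda_1,\dots,\lambda_h)$, let $\varphi(\Lambda,n)\in\Phi$ be the distribution under which the counter is $n$ and the $z_i$ are independent $\lambda_i$-sets. Write $\varphi(\Lambda)=\varphi(\Lambda,-h)$. For $\lambda\in\mathcal L$ and $u=(\nu_1,\dots,\nu_m)\in U$ put
$$c(\lambda,u)=\sum_{u'\ne u}\lambda([u']),\qquad W(\lambda,u)=\bigl(\nu_i+\lambda([u,i,\cdot])\bigr)_{1\le i\le m}.\tag{1}$$

LEMMA 2. *Suppose that the posterior is $\varphi(\Lambda\lambda,n)$ with $n\ge0$, and that the move $u=u^n$ is made. Then the next signal is $0$ with probability $e^{-c(\lambda,u)}$, and in that event the new posterior is $\varphi(\Lambda\,W(\lambda,u))$.*

PROOF. The signal is $0$ exactly when the top box contains no guard other than $[u]$. This event has the stated probability. It is independent of the lower boxes and of the couriers in the top box. The sets $\{x:[u,i,x]\in z_h\}$, $1\le i\le m$, are independent, and the $i$th is a $\lambda([u,i,\cdot])$-set. Finally, the union of a $\nu$-set and an independent $\rho$-set is a $(\nu+\rho)$-set. □

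We say that the move $u$ takes the word $\Lambda\lambda$ to the word $\Lambda\,W(\lambda,u)$ at *cost* $c(\lambda,u)$. A word is *cheap* if it can be taken to the empty word by finite sequences of moves of arbitrarily small total cost.

LEMMA 3. *The empty word and the one-letter word $0$ are cheap, and a concatenation of cheap words is cheap. If $\Lambda$ is cheap, then $V(\varphi(\Lambda))=1$.*

PROOF. The empty move removes the letter $0$ at no cost. A move involves only the last letter, so a sequence which takes $W$ to the empty word takes $\Lambda W$ to $\Lambda$ at the same cost. The move $u^n$ can be made by playing $0$ until the counter shows $n$ and then playing $1$. By Lemma 2, a sequence of total cost $c$ which empties $\Lambda$ earns $e^{-c}$ from $\varphi(\Lambda)$. □

**4. Stationary I-policies are not enough.** In the model of Section 3 only countably many histories can arise from a given prior. The return of a policy is therefore defined without any assumption of measurability.

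THEOREM 1. *In the model of Section 3, let $\pi$ be an I-policy with recall $k$ for some $k\ge0$. It may be randomized and need not be measurable. Then for every $\varepsilon>0$ there is a prior $\varphi$ with*
$$V(\varphi)=1\qquad\text{and}\qquad J(\pi)(\varphi)<\varepsilon .$$

PROOF. We may assume $k\ge1$. Let $\Lambda$ have length $h\ge k$. Once the posterior is $\varphi(\Lambda)$, the reward can be obtained only by playing $0$ for the next $h$ stages. At the end of this pause the information used by $\pi$ is
$$\bigl(\varphi(\Lambda,-k),0,\dots,\varphi(\Lambda,-1),0,\varphi(\Lambda,0)\bigr),$$
whatever happened earlier. We then say that the process is *ready at* $\Lambda$. Let $w(\Lambda)$ be the probability that $\pi$ obtains the reward from this position.

Given any history which ends with the posterior $\varphi(\Lambda)$, the probability of the reward is at most $w(\Lambda)$. In particular $J(\pi)(\varphi(\Lambda))\le w(\Lambda)$. A move changes only the last letter of the current word and shortens the word by at most one. So every successful run from $\Lambda W$, with $W$ non-empty, passes through the posterior $\varphi(\Lambda)$. Hence
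$$w(\Lambda W)\le w(\Lambda)\quad\text{for every word }W.\tag{2}$$

Put $I(\Lambda)=\inf\{w(\Lambda W):W\text{ cheap}\}$. Let $\Lambda_0$ consist of $k$ letters $0$. By Lemma 3 it is enough to prove that $I_0=I(\Lambda_0)$ is zero. Suppose that $I_0>0$, and set
$$c_j=2^{-j},\qquad\eta_j=\tfrac14I_0^2\,4^{-j},\qquad j\ge1.\tag{3}$$

*Step 1: nearly worst words.* Choose cheap words $W_1,W_2,\dots$ successively so that $\Lambda_j=\Lambda_{j-1}W_j$ satisfies
$$w(\Lambda_j)\le I(\Lambda_{j-1})+\eta_j.\tag{4}$$
Since $W_1\cdots W_j$ is cheap, $w(\Lambda_j)\ge I_0$.

Let $W_j$ have length $m_j$. Split its $i$th letter as $\nu_{j,i}+\rho_{j,i}$, where both terms lie in $\mathcal L$, $\nu_{j,i}$ is rational and finitely supported, and $\sum_i\|\rho_{j,i}\|_1\le2^{-j}$. Then
$$u_j=(\nu_{j+1,1},\dots,\nu_{j+1,m_{j+1}},0)$$
is a non-empty move.

*Step 2: one letter containing all later words.* Define $\alpha_j\in\mathcal L$ by
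$$\alpha_j([u_j])=c_j,\qquad\alpha_j([u_j,i,x])=\rho_{j+1,i}(x)\quad(i\le m_{j+1}),$$
and let $\alpha_j$ vanish elsewhere. Let $E_j$ be the isometry of $\ell^1$ into itself which transfers the mass at $x$ to $[u_j,m_{j+1}+1,x]$. Since $\|\alpha_j\|_1\le2^{1-j}$, the series
$$\kappa_j=\alpha_j+E_j\alpha_{j+1}+E_jE_{j+1}\alpha_{j+2}+\cdots$$
converges in $\mathcal L$, and $\kappa_j=\alpha_j+E_j\kappa_{j+1}$. The only guard charged by $\kappa_j$ is $[u_j]$. Therefore (1) gives
$$c(\kappa_j,u_j)=0,\qquad W(\kappa_j,u_j)=W_{j+1}\kappa_{j+1},\qquad c(\kappa_j,u)=c_j\quad(u\ne u_j).\tag{5}$$

Each $\kappa_j$ is cheap. Indeed, for $l>j$ the moves $u_j,\dots,u_{l-1}$ take it to $W_{j+1}\cdots W_l\kappa_l$ at no cost. The empty move then removes $\kappa_l$ at cost $c_l$. What remains is cheap, and $c_l\to0$.

*Step 3: the policy postpones forever.* Put $x_j=w(\Lambda_j\kappa_j)$. Since $W_j\kappa_j$ is cheap, (4) gives
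$$x_j\ge I(\Lambda_{j-1})\ge w(\Lambda_j)-\eta_j.\tag{6}$$
Let $p_j$ be the probability that $\pi$, when ready at $\Lambda_j\kappa_j$, makes as its next move one different from $u_j$. Every move from $\Lambda_j\kappa_j$ leads to a word beginning with $\Lambda_j$. Thus (2), (5) and Lemma 2 give
$$x_j\le p_je^{-c_j}w(\Lambda_j)+(1-p_j)w(\Lambda_j).$$
Comparing with (6), we get $p_j(1-e^{-c_j})w(\Lambda_j)\le\eta_j$. Since $1-e^{-c_j}\ge c_j/2$ and $w(\Lambda_j)\ge I_0$,
$$p_j\le\frac{2\eta_j}{c_jI_0}=\frac{I_0}{2}\,2^{-j}.$$

The move $u_j$ takes $\Lambda_j\kappa_j$ to $\Lambda_{j+1}\kappa_{j+1}$. A run from $\Lambda_1\kappa_1$ which uses only these moves never empties the pile. A successful run must therefore, for some $j$, make a move other than $u_j$ on first becoming ready at $\Lambda_j\kappa_j$. Hence $x_1\le\sum_jp_j\le I_0/2$. But $x_1\ge I_0$ by (6), a contradiction. □

REMARK. The word $W_{j+1}$ may carry a great deal of mass. Almost all of that mass is created by the controller's own move $u_j$, and only the remainder has to be present in the prior. This is how infinitely many nearly worst positions fit into one summable sequence.

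**5. Stationary I-policies under a tail condition.** We return to the general model of Section 2, with an arbitrary Borel set of actions. The next theorem shows that the bad priors of Theorem 1 cannot be confined in advance to a $\sigma$-compact set.

THEOREM 2. *In a positive bounded model with countably many states and signals, let $K\subset\Phi$ be $\sigma$-compact and let $0<\varepsilon<1$. There is a stationary I-policy $f$ such that $J(f)\ge(1-\varepsilon)V$ on a dense $G_\delta$ subset of $\Phi$ containing $K$.*

We need two lemmas. Put
$$\Delta(\varphi,a)=V(\varphi)-P_aV(\varphi),\qquad\ell(\varphi,a)=V(\varphi)-L_aV(\varphi).$$
Then $\Delta=r+\ell$, and $\ell\ge0$ by Lemma 1(b). In sums over $n$, all functions are evaluated at $(\varphi_n,a_n)$. For every I-policy and every bounded stopping time $\tau$,
$$E\sum_{n<\tau}\Delta=V(\varphi_0)-EV(\varphi_\tau).\tag{7}$$

A *partial rule* $(G,f)$ consists of a Borel set $G\subset\Phi$ and a Borel map $f:G\to A$ with finitely many values. An I-policy *obeys* it if $a_n=f(\varphi_n)$ whenever $\varphi_n\in G$. The rule is *transient* if there is a constant $b$ which bounds the expected number of stages spent in $G$, for every prior and every I-policy obeying the rule.

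Let $(G,f)$ be transient. Let $C\ge1$ and $\gamma>0$, and let $B\supset f(G)$ be a non-empty finite set of actions. Put $B(\varphi)=\{f(\varphi)\}$ for $\varphi\in G$, and $B(\varphi)=B$ otherwise. Define
$$g(\varphi,a)=\Delta(\varphi,a)-C\,\ell(\varphi,a)\,1_{\Phi\setminus G}(\varphi)-\gamma ,$$
and consider the equation
$$D(\varphi)=\max\Bigl\{0,\ \max_{a\in B(\varphi)}\bigl[g(\varphi,a)+P_aD(\varphi)\bigr]\Bigr\}.\tag{8}$$
Iterating the right side from $0$ gives an increasing sequence of Borel functions. They are bounded by $V$, because $g+P_aV\le V$. Their limit $D$ solves (8), and $0\le D\le V$.

Let $H=\{D>0\}$ and $G'=G\cup H$. Extend $f$ to $G'$ by taking, on $H\setminus G$, the first action of $B$ which attains the maximum in (8).

LEMMA 4. *The rule $(G',f)$ is transient, and every I-policy which obeys it satisfies*
$$E\sum_n\ell\,1_{G'\setminus G}\le V(\varphi_0)/C,\qquad E\sum_n\Delta\,1_{G'}\ge D(\varphi_0).\tag{9}$$

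PROOF. For the actions used by such a policy, $1_Hg\ge D-P_aD$. Indeed, there is equality on $H$, and off $H$ the right side is non-positive. Hence
$$E\sum_{n<N}1_Hg\ge D(\varphi_0)-ED(\varphi_N)\ge-EV(\varphi_N).\tag{10}$$
By (7), $E\sum_{n<N}1_H\Delta\le V(\varphi_0)-EV(\varphi_N)$. Subtracting (10) and letting $N\to\infty$, we obtain
$$E\sum_n\bigl(C\,\ell\,1_{G'\setminus G}+\gamma1_H\bigr)\le V(\varphi_0).$$
This proves the first inequality in (9), and transience with the constant $b+R/\gamma$. It also shows that $ED(\varphi_N)\le R\Pr(\varphi_N\in H)\to0$. Since $g\le\Delta$ and $\Delta\ge0$, the second inequality in (9) follows from (10). □

LEMMA 5. *Given a transient rule $(G,f)$, constants $C\ge1$ and $\delta>0$, and a compact set $K\subset\Phi$, one can choose $B$ and $\gamma$ so that $D\ge V-\delta$ on an open set containing $K$.*

PROOF. Choose $N\ge1$ with $Rb/N\le\delta/3$, and then $\eta>0$ with $CN(1+2R)\eta\le\delta/3$. By compactness there is a finite $F_0\subset S$ such that the open set
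$$O=\{\varphi:\varphi(S\setminus F_0)<\eta\}$$
contains $K$. Let $B_0\supset f(G)$ be finite and non-empty, and let $T_0=0$. For $k=1,\dots,N$ do the following.

- Choose $F_k$ by Lemma 1(d), applied to $F_0$, $B_{k-1}$, $T_{k-1}$ and $\eta$.
- Choose $B_k\supset B_{k-1}$ and $n_k\ge1$ by Lemma 1(c), applied to $F_k$ and $\eta$.
- Put $T_k=T_{k-1}+n_k$.

Take $B=B_N$ and $\gamma=\delta/(3T_N)$.

Let $\varphi_0\in O$. We play in at most $N$ rounds. Round $k$ starts with the horizon $m=n_k$. If $m\ge1$ and the posterior is outside $G$, use the first action $a\in B_k$ at which $L_aV_{m-1}^{B_k}$ attains $V_m^{B_k}$, and reduce $m$ by one. If $m\ge1$ and the posterior is in $G$, use $f$ and end the round. Let $\tau\le T_N$ be the first time at which either $m$ has reached $0$ or round $N$ has ended. After $\tau$, continue in any way which obeys $(G,f)$.

If round $k$ takes place, it starts at a stopping time $\sigma_k\le T_{k-1}$, and all earlier actions lie in $B_{k-1}$. Put $\sigma_k=\infty$ otherwise. Then
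$$E[\varphi_{\sigma_k}(S\setminus F_k);\,\sigma_k<\infty]=\Pr(\sigma_k<\infty,\ s_{\sigma_k}\notin F_k)\le2\eta .$$
During round $k$ consider the gap $Y=V-V_m^{B_k}\ge0$, evaluated at the current posterior and horizon. By the choice of $n_k$ and $B_k$, its expectation at time $\sigma_k$, on $\{\sigma_k<\infty\}$, is at most $(1+2R)\eta$. At each stage outside $G$, the gap equals $\ell$ plus the conditional expectation of the next gap. When $m=0$, the gap equals $V$. By optional stopping,
$$E\sum_{n\text{ in round }k}\ell\,1_{\Phi\setminus G}+E\bigl[V(\varphi_\tau);\ m\text{ reaches }0\text{ in round }k\bigr]\le(1+2R)\eta .$$
If $m$ never reaches $0$, then $N$ stages have been spent in $G$. This has probability at most $b/N$.

By (8), $D\ge0$ and $D\ge g+P_aD$ for all $a\in B(\varphi)$. Combining this with (7) and the preceding estimates,
$$D(\varphi_0)\ge E\sum_{n<\tau}g\ge V(\varphi_0)-CN(1+2R)\eta-Rb/N-\gamma T_N\ge V(\varphi_0)-\delta.\qquad\square$$

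PROOF OF THEOREM 2. Choose compact sets $K_1\subset K_2\subset\cdots$ whose union contains $K$ and all finitely supported priors. Start from the empty rule, $G_0=\emptyset$. At step $j$ apply Lemmas 5 and 4 with $C=2^j/\varepsilon$, $\delta=2^{-j}$ and $K_j$. This gives a transient extension $(G_j,f)$, a function $D_j$, and an open set $O_j\supset K_j$ on which $D_j\ge V-2^{-j}$.

Let $G_\infty=\bigcup_jG_j$, and let $f$ be constant off $G_\infty$. The stationary policy $f$ obeys every rule $(G_j,f)$. By (9), for every prior and every $j$,
$$J(f)(\varphi_0)\ge E\sum_n(\Delta-\ell)1_{G_\infty}\ge D_j(\varphi_0)-\varepsilon V(\varphi_0).$$
Hence $J(f)\ge(1-\varepsilon)V$ on $\bigcap_m\bigcup_{j\ge m}O_j$. This $G_\delta$ set contains $\bigcup_jK_j$, so it is dense and contains $K$. □

COROLLARY. *In the setting of Theorem 2, let $\zeta(i)\ge0$ tend to infinity, however slowly. There is one stationary I-policy with $J(f)(\varphi)\ge(1-\varepsilon)V(\varphi)$ for all priors such that $\sum_i\varphi(i)\zeta(i)<\infty$. If $S$ is finite, there is one for all priors.*

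PROOF. The sets $\{\varphi:\sum_i\varphi(i)\zeta(i)\le j\}$ are compact. If $S$ is finite, $\Phi$ itself is compact. □

Taking complete observation and point masses as priors, we recover Ornstein's theorem for bounded $V$. Every probability on $\Phi$ is carried by a $\sigma$-compact set, so Theorem 2 also gives $(p,\varepsilon)$-optimal stationary I-policies in the sense of [9]. Thus the failure in Theorem 1 can be confined to a set which is both meager and null for a given measure, although it cannot be removed.

**6. Markov I-policies.** With finitely many actions, the time bounds how far the controller can have driven the unobserved state. This turns out to be the only information that the posterior lacks. The proof below uses the familiar device of shrinking the terminal value by a constant factor.

THEOREM 3. *In a positive bounded model with countably many states and signals, suppose that $A$ is finite. For every $0<\varepsilon<1$ there is a non-randomized Markov I-policy $\pi$ such that $J(\pi)\ge(1-\varepsilon)V$ on all of $\Phi$.*

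PROOF. Put $\theta=1-\varepsilon$, $U_0=\theta V$ and $U_{n+1}=\max_aL_aU_n$. Since $r\ge0$, we have $L_a(\theta V)\ge\theta L_aV$. By Lemma 1(b) and induction,
$$U_n\ge\theta V,\qquad U_n\ge V_n^A.\tag{11}$$
Let $t_1=0$. Given $t_j$, choose $F_j$ by Lemma 1(d), applied to $\{1,\dots,j\}$, $A$, $t_j$ and $2^{-j}$. Then choose $n_j\ge1$ by Lemma 1(c), applied to $F_j$ and $2^{-j}$, and put $t_{j+1}=t_j+n_j$. At a time $t$ with $t_j\le t<t_{j+1}$, let $\pi$ use the first action which maximizes $L_aU_{t_{j+1}-t-1}(\varphi_t)$.

Fix a prior. Let $X_j$ be the expected reward during $[t_j,t_{j+1})$, and let $v_j=EV(\varphi_{t_j})$. Then $X_j+\theta v_{j+1}=EU_{n_j}(\varphi_{t_j})$. By (11),
$$X_j+\theta v_{j+1}\ge\theta v_j,\qquad X_j+\theta v_{j+1}\ge v_j-e_j,\tag{12}$$
where
$$e_j=2^{-j}+R\bigl(2^{-j}+\varphi_0\{i:i>j\}\bigr)\to0 .$$
On the other hand, Lemma 1(b) gives $X_j+v_{j+1}\le v_j$. With the second inequality in (12), this yields $\varepsilon v_{j+1}\le e_j$, so $v_j\to0$. Summing the first inequality in (12) gives $J(\pi)(\varphi_0)=\sum_jX_j\ge\theta V(\varphi_0)$. □

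Theorem 3 does not extend to uncountable sets of states and signals. It is enough to consider complete observation, with point masses as priors.

THEOREM 4. *There is a completely observed positive bounded model with a compact metric state space, two actions, a continuous reward and a weakly continuous law of motion, in which every Markov policy $\pi$ satisfies*
$$\inf\{J(\pi)(x):V(x)=1\}=0 .$$
*The policy may be randomized and need not be measurable.*

PROOF. The states are an isolated absorbing point $\partial$, with reward $0$, and all labelings of the infinite binary tree by elements of $\{0,1\}\times[0,1]^2$, with the product topology. Write such a state as $x=(b,\sigma_0,\sigma_1;x_0,x_1)$, where $(b,\sigma_0,\sigma_1)$ is the label of the root and $x_0,x_1$ are the two subtrees. The reward is $b$. If $b=1$, the next state is $\partial$. If $b=0$, action $a\in\{0,1\}$ leads to $x_a$ with probability $\sigma_a$, and otherwise to $\partial$. The continuity assertions are immediate, and $V\le1$.

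Let $J_t(x)$ be the return of $\pi$ from state $x$ at time $t$, and let $I_t=\inf\{J_t(x):V(x)=1\}$. The state $(0,1,0;x,x)$ has the same value as $x$, and its return at time $t$ is at most $J_{t+1}(x)$. Hence $I_t$ increases to a limit $I_\infty\le1$.

Suppose that $I_0>0$, and define $c_j,\eta_j$ by (3). Choose times $t_1<t_2<\cdots$ and states $y_j$ of value one such that
$$I_{t_j}\ge I_\infty-\eta_j,\qquad J_{t_j+1}(y_j)\le I_\infty+\eta_j .$$
There are unique trees $z_0,z_1,\dots$ satisfying
$$z_t=\begin{cases}(0,1,1-c_j;\,z_{t+1},y_j)&\text{if }t=t_j,\\(0,1,0;\,z_{t+1},y_1)&\text{for all other }t.\end{cases}$$
Each $z_t$ has value one, because $c_j\to0$.

Taking action $1$ in $z_{t_j}$ at time $t_j$, and following $\pi$ afterwards, returns at most
$$(1-c_j)(I_\infty+\eta_j)\le I_\infty-c_jI_\infty/2 .$$
Action $1$ in any other $z_t$ returns $0$, and so does playing $0$ forever. Hence $J_t(z_t)\le I_\infty$ for all $t$. If $p_j$ is the probability that $\pi$ takes action $1$ in $z_{t_j}$ at time $t_j$, it follows that
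$$I_\infty-\eta_j\le J_{t_j}(z_{t_j})\le I_\infty-p_jc_jI_\infty/2 .$$
Thus $p_j\le2\eta_j/(c_jI_0)$, and $J_0(z_0)\le\sum_jp_j\le I_0/2$. This contradicts the definition of $I_0$. □

For positive bounded models with finitely many actions, the information needed for uniform near-optimality therefore depends on the size of the state space. With finitely many states the current posterior is enough. With countably many states, no fixed window of past posteriors and actions need be enough, but the current posterior and the time are. With uncountably many states and signals, even these may fail.

Two questions are not settled here. We do not know whether Theorem 3 holds for infinite action sets. Nor do we know whether, with countably many states, the time can be replaced by finitely many auxiliary memory states which are updated using the posterior.
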